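# Optimal Robust Coresets for Continuous-and-Bounded Learning on Every Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset replaces a large training set by a few weighted items. In *continuous-and-bounded learning* the losses are Lipschitz on a bounded parameter region, and Wang, Guo and Ding bounded the coreset size through the doubling dimension of that region. We determine how far such bounds can be improved, for every metric parameter space and up to universal constants. The best worst-case additive error with $m$ items is a truncated majorizing-measure integral in which the measure has total mass $m$ instead of $1$. The answer does not change when up to half of the items are outliers. We also determine the best error when the losses may be evaluated at only $q$ parameter values. For doubling dimension $d$ and normalized losses, the optimal size is $\Theta(d\,\varepsilon^{-2d/(d+2)})$, while constructions based on one initial solution need $\Theta(d/\varepsilon^2)$ items. Finally, we give two spaces with identical covering radii and different optimal sizes, so no dimension defined from these radii can give the right answer in general.

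## 1 Introduction

Training on a large dataset is expensive, and a few corrupted items can ruin the trained model. A **robust coreset** addresses both difficulties. It is a small weighted subset that approximately preserves the cost of every solution after the $z$ largest losses have been discarded.

Wang, Guo and Ding [WGD21] studied robust coresets for continuous-and-bounded (CnB) learning. Here each loss is only assumed to be Lipschitz, and the solution stays in a ball around an initial solution $\tilde\theta$. For $n$ items and a parameter space of doubling dimension $d$, they obtain size $O(d\varepsilon^{-2}\log n\log\frac1\varepsilon+z/\varepsilon)$. If some error in the number of outliers is allowed, the last term can be replaced by one that depends on the VC dimension. They give no lower bound on the size. Later work has mainly concerned clustering [HJLW23, JL25, FHY25], where nearly tight bounds are now available [HLW26]. For general losses there is a sensitivity-based reduction whose overhead grows with $z$ [W+26, §7.3].

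It is also known that discrepancy methods can outperform sampling [Mat95, KL19, RR22]. Closest to our work, Mendelson [Men11] bounded discrepancy by a tail of the generic chaining sum, and proved a partial converse in terms of covering numbers. These results leave open the question that the CnB model raises. Since the model assumes only a metric on the parameters, *which property of this metric determines the coreset size?*

### 1.1 Our Contributions

Let $T$ be the parameter region and let $B(\theta,r)$ be its closed balls. Define

$$
\Gamma(m,p)=\inf_{\mu(T)\le p}\ \sup_{\theta\in T}\int_0^\infty\sqrt{\min\Big\{1,\ \frac1m\log_+\frac1{\mu(B(\theta,r))}\Big\}}\;dr, \tag{1}
$$

where $\mu$ ranges over finitely supported nonnegative measures. For $p=1$, this is a truncated and rescaled form of the Fernique–Talagrand functional [Tal87].

Our main result is a **characterization for every parameter space**. The optimal worst-case error of an $m$-item coreset is $\Gamma(m,m)$, up to universal constant factors in the size and the error. This holds for every $z\le n/2$.

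The constructions of [WGD21] examine the losses only at $\tilde\theta$. We therefore also determine the **full trade-off** between the size, the error and the number $q$ of parameter values examined. For doubling dimension $d$, normalized losses, large $n$ and no error in the number of outliers, the worst-case sizes are as follows. The constants in the last three rows do not depend on $d$.

| Construction | Size |
|---|---|
| [WGD21] | $O(d\varepsilon^{-2}\log n\log\frac1\varepsilon+z/\varepsilon)$ |
| Best using only $\tilde\theta$ | $\Theta(d\varepsilon^{-2})$ |
| Best using $q$ parameter values | $\Theta\big(d\varepsilon^{-2d/(d+2)}+(d+\log q)\,q^{-2/d}\varepsilon^{-2}\big)$ |
| Best possible | $\Theta(d\varepsilon^{-2d/(d+2)})$ |

The main work is the lower bound. The classical theory certifies that $\Gamma(m,1)$ is large by one packing tree [Tal87, GZ03, BDOS21]. One tree defeats a random sample, but a coreset chooses its weights after seeing the losses. We show that $\Gamma(m,p)$ is certified by a *forest* of about $p$ separated trees. We then place losses on $m$ trees so that every choice of $m$ weighted items fails on one of them.

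The upper bound combines chaining with partial coloring, as in [Mat95, Men11]. It uses the walk of Lovett and Meka [LM15] and repeatedly reweights the lighter items, in the spirit of [Sie23]. To handle outliers, we chain the trimming threshold together with the parameter.

## 2 Preliminaries

The region $T$ is any metric space, with metric $\rho$, whose points all lie within distance $\ell$ of $\tilde\theta\in T$. An instance $X$ has $n$ items of unit weight. Each loss $f(\cdot,x)$ is nonnegative and $\alpha$-Lipschitz on $T$. The number of outliers is an integer $0\le z\le n/2$. For a set $C$ with weights $w\ge0$, the robust cost is

$$
f_z(\theta,C)=\min\Big\{\sum_x w'_xf(\theta,x):\ 0\le w'\le w,\ \sum_xw'_x=\Big(\sum_xw_x-z\Big)_+\Big\}.
$$

Coresets are weighted subsets of $X$. Some restriction of this kind is needed, because $f_z(\cdot,X)/(n-z)$ is itself a single $\alpha$-Lipschitz loss. We write

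$$
\mathrm{err}(C)=\frac1{\alpha n}\sup_{\theta\in T}|f_z(\theta,C)-f_z(\theta,X)|.
$$

**Definition 1 (robust coreset [WGD21]).** For $\beta,\varepsilon\in[0,1)$, the set $C$ is a $(\beta,\varepsilon)$-robust coreset if, for all $\theta\in T$,
$$(1-\varepsilon)f_{(1+\beta)z}(\theta,X)\le f_z(\theta,C)\le(1+\varepsilon)f_{(1-\beta)z}(\theta,X).$$

**Definition 2 (probes).** A *probe* at $\theta\in T$ returns $f(\theta,x)$ for all $x\in X$. A *$q$-probe construction* is a randomized algorithm that knows $T,\alpha,n,z$ and accesses the losses through at most $q$ adaptive probes. We allow $q=\infty$.

Our lower bounds hold even if a probe also returns all derivatives that exist at $\theta$. In this sense the constructions of [WGD21] use one probe, given a lower bound on the optimal cost.

Logarithms have base $2$. The letter $K$ denotes a sufficiently large universal integer, which may change between statements. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A set is *$r$-separated* if its pairwise distances exceed $r$. Let $e_N$ be the infimum of the radii at which $N$ balls cover $T$. The trade-off will be described by

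$$
\Phi(m,q)=\Gamma(m,\min\{m,q\})+e_q\sqrt{\min\{1,\log(2q)/m\}},\qquad \Phi(m,\infty)=\Gamma(m,m).
$$

Note that $\Gamma$ is nonincreasing in both arguments. For fixed $m$ we put

$$
h(x)=\sqrt{\min\{m,\log_+x\}},\qquad I_\mu(\theta)=\int_0^\infty h\big(1/\mu(B(\theta,r))\big)\,dr.
$$

Then $h(xy)\le h(x)+h(y)$ and $\sqrt m\,\Gamma(m,p)=\inf_\mu\sup_\theta I_\mu(\theta)$.

If $T$ has more than $p$ points, then $e_p>0$. Also $\Gamma(m,p)>0$, since one of $p+1$ fixed disjoint balls has mass at most $p/(p+1)$. If $T$ has at most $p$ points, both infima are zero and are attained. Thus both can always be attained within a factor of $2$.

**Organization.** Section 3 gives the construction and Section 4 the matching lower bound. Section 5 derives sizes of robust coresets in general and in specific spaces. Auxiliary proofs are in the appendices.

## 3 An Optimal Robust Coreset Construction

### 3.1 Thresholds, Reweighting and Nets

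For weights $w$ of total $n$, let $\tau_w(\theta)$ be the unique $\tau$ satisfying
$$w\{x:f(\theta,x)>\tau\}\le z<w\{x:f(\theta,x)\ge\tau\}.$$
We write $\tau_X$ when $w\equiv1$. The first lemma is the standard variational formula for trimmed sums [RU00].

**Lemma 1.** *The function $\tau_w$ is $\alpha$-Lipschitz, and*
$$f_z(\theta,C)=\max_\tau\Big\{\sum_xw_x\min\{f(\theta,x),\tau\}-z\tau\Big\}.$$
*The maximum is attained at $\tau_w(\theta)$.*

*Proof.* A quantile moves by at most the largest change of a loss. For every feasible $w'$,
$$\sum w'f\ge\sum w'\min\{f,\tau\}\ge\sum w\min\{f,\tau\}-z\tau .$$
Equality holds when $\tau=\tau_w(\theta)$ and $w'$ discards the largest losses. ∎

For $g:X\to\mathbb R$, let $\Delta g=\frac1n\sum_x(w_x-1)g(x)$. The next lemma controls both the functions that we know and those that we have not probed.

**Lemma 2.** *Let $\mathcal G$ be a finite family of functions on $X$ with tolerances $c_g\ge0$. Suppose it contains the constant $1$ with tolerance $0$, and $\sum_g\exp(-c_g^2/4)\le Q$. From this family alone one can generate random weights $w\ge0$, of total $n$ and with at most $16Q$ nonzero entries, with the following property. There is an event $\mathcal E$ of probability at least $0.95$ such that:*

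*(a) on $\mathcal E$, every $g\in\mathcal G$ satisfies $|\Delta g|\le Kc_g\|g\|_\infty/\sqrt Q$;*

*(b) for every fixed $g:X\to\mathbb R$ and $s>0$, $\ \Pr\big[\mathcal E\text{ and }|\Delta g|>Ks\|g\|_\infty/\sqrt Q\big]\le2\exp(-s^2)$.*

**Lemma 3.** *Let $J=\lfloor\log_{16}m\rfloor$. There are sets $S_0,\dots,S_J\subseteq T$ with $|S_j|\le p\,2^{16^j}$ and*
$$\sup_\theta\sum_j4^j\rho(\theta,S_j)\lesssim\sqrt m\,\Gamma(m,p).$$

Both lemmas are proved in Appendix B.

### 3.2 Chaining the Parameter and the Threshold

Rescale the losses so that $\alpha=1$. Take the sets of Lemma 3 with $p=\min\{m,q\}$. Choose a set $A$ of at most $q$ points with covering radius at most $2e_q$. For $q=1$ we may take $A=\{\tilde\theta\}$, and for $q=\infty$ we take $A=T$.

Call level $j$ *known* if $16^j\le\log(2q)$. Level $0$ is always known. At each known level, replace the points of $S_j$ by nearest points of $A$, and probe them. For finite $q$, the sum of $4^j$ over the known levels is at most $\frac43h(2q)$. Hence the modified sets satisfy

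$$
\Lambda:=\sup_\theta\sum_j4^j\rho(\theta,S_j)\lesssim\sqrt m\,\Phi(m,q).
$$

Given $\theta$, let $\theta_J$ be a nearest point to it in $S_J$. Let $\theta_{j-1}$ be a nearest point to $\theta_j$ in $S_{j-1}$, with ties broken by a fixed rule. Given $y\in[-2\Lambda,2\Lambda]$, round it toward zero to a multiple $y_j$ of $3\Lambda8^{-j}$. Thus $y_0=0$, and all $y_j$ are zero if $\Lambda=0$. Put

$$
\psi_j(x)=\min\{f(\theta_j,x),\ \tau_X(\theta_0)+y_j\}.
$$

For $j\ge1$, we call $\psi_j-\psi_{j-1}$ a *link* of level $j$. It is determined by $(\theta_j,y_j)$, so there are at most $3\cdot8^j|S_j|\le p\,4^{16^j}$ links of level $j$. The links of known levels can be computed from the probes.

**The construction.** Apply Lemma 2 to the following family, and return the items of positive weight.

- With tolerance $0$: the constant $1$ and, for each $s\in S_0$, the functions $\mathbf 1[f(s,\cdot)>\tau_X(s)]$, $\mathbf 1[f(s,\cdot)\ge\tau_X(s)]$ and $\min\{f(s,\cdot),\tau_X(s)\}$.
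- With tolerance $3\cdot4^j$: every link of each known level $j\ge1$.

**Theorem 1.** *For every $T$, $m\ge1$ and $1\le q\le\infty$, this construction makes at most $q$ nonadaptive probes and returns at most $128m$ items. With probability at least $0.9$, it satisfies $\mathrm{err}(C)\le K\,\Phi(m,q)$.*

*Proof.* We have
$$\sum_g\exp(-c_g^2/4)\le1+6p+p\sum_{j\ge1}\big(4\exp(-9/4)\big)^{16^j}\le8m .$$
So we take $Q=8m$, which gives the size bound.

An unknown level has $p\le2^{16^j}$, and hence at most $8^{16^j}$ links. Apply Lemma 2(b) to each of them with $s=2\cdot4^j$. The failure probabilities sum to less than $0.05$. Therefore, with probability at least $0.9$, all functions of tolerance $0$ have $\Delta g=0$, and all links of every level $j$ satisfy

$$
|\Delta g|\lesssim4^j\|g\|_\infty/\sqrt m. \tag{2}
$$

Assume this event, and fix $\theta$ and $y$. Let $b_j=\rho(\theta,\theta_j)$. The triangle inequality gives $b_{j-1}\le2b_j+\rho(\theta,S_{j-1})$. Hence $\sum4^jb_j\le\Lambda+\frac12\sum4^jb_j$, that is, $\sum4^jb_j\le2\Lambda$. Moreover,

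$$
\|\psi_j-\psi_{j-1}\|_\infty\le b_j+b_{j-1}+3\Lambda8^{-(j-1)} .
$$

Since $\Delta\psi_0=0$, summing (2) gives $|\Delta\psi_J|\lesssim\Lambda/\sqrt m$. The function $\min\{f(\theta,\cdot),\tau_X(\theta_0)+y\}$ differs from $\psi_J$ by at most $b_J+3\Lambda8^{-J}\le20\Lambda/\sqrt m$. As $|\Delta g|\le2\|g\|_\infty$ for all $g$, we obtain

$$
\big|\Delta\min\{f(\theta,\cdot),\tau\}\big|\lesssim\Lambda/\sqrt m\qquad\text{whenever }|\tau-\tau_X(\theta_0)|\le2\Lambda. \tag{3}
$$

The two indicator constraints force $\tau_w(\theta_0)=\tau_X(\theta_0)$. Both threshold functions are $1$-Lipschitz and $b_0\le2\Lambda$. So (3) applies to $\tau=\tau_X(\theta)$ and to $\tau=\tau_w(\theta)$. By Lemma 1,

$$
\Delta\min\{f(\theta,\cdot),\tau_X(\theta)\}\le\frac{f_z(\theta,C)-f_z(\theta,X)}n\le\Delta\min\{f(\theta,\cdot),\tau_w(\theta)\},
$$

which proves the theorem. ∎

## 4 The Lower Bound for Every Parameter Space

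We first find many separated trees in $T$, and then use them to define losses. Throughout this section $m$ is fixed. We also fix a universal integer $L$, large enough for Lemma 6.

### 4.1 Packing Forests

A *node* is a pair $v=(c_v,r_v)\in T\times(0,\infty)$. Nodes $v,v'$ are *apart* if $\rho(c_v,c_{v'})>2r_v+2r_{v'}$. The node $v'$ is *inside* $v$ if $\rho(c_v,c_{v'})+2r_{v'}<r_v$. By the triangle inequality, being inside is transitive. Also, a node inside $v$ is apart from every node that is apart from $v$.

**Definition 3 (forest).**

- A *fan* of order $u\in\{1,\dots,m\}$ and radius $r$ is a list of $L2^u$ pairwise apart nodes of radius $r$. Its *value* is $r\sqrt u$.
- A *tree* is either empty, or consists of a top fan with a tree attached inside each of its nodes. Trees are finite. The value of a tree is the minimum, over paths from the top to a leaf, of the sum of the fan values on the path. The empty tree has value $0$.
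- For $\lambda>0$, an *$(R,\lambda)$-forest* consists of $R$ trees of value at least $\lambda$ whose top nodes are all pairwise apart.

Let $V(t,r)$ be the supremum of the values of trees inside $(t,r)$. It is nondecreasing in $r$. Radii at least halve in each generation, so $V(t,r)\le r\sqrt m$.

We need a local, truncated form of the majorizing measure theorem. Its proof in Appendix B follows Talagrand's greedy partitioning [Tal92], applied to tree values as in [GZ03].

**Lemma 4.** *Suppose $T$ is finite. For $s\in T$ and $r>0$, there is a measure $\mu_{s,r}$ of mass at most $1$ such that, for every $t\in B(s,r)$,*
$$\int_0^rh\big(1/\mu_{s,r}(B(t,x))\big)\,dx\lesssim r+V(t,4r).$$

The next lemma relates the *mass* of a measure to the *number* of trees. Around each point, we stop at the first scale where no tree of large value fits. Stopping at point-dependent scales is also used in [DNOS24], to sparsify the index set of a Gaussian process.

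**Lemma 5.** *If $T$ contains no $(R,\lambda)$-forest, then $\sqrt m\,\Gamma(m,4LR)\lesssim\lambda$.*

*Proof.* For $0\le j\le J:=\lfloor\log_4m\rfloor$, put $r_j=4\lambda2^{-j}$ and $u_j=4^j$. Then $r_J\sqrt m\le8\lambda$. An $r_j$-separated set of $RL2^{u_j}$ points would give $R$ fans of radius $r_j/4$ and value $\lambda$, which form a forest. Therefore

$$
\text{every }r_j\text{-separated set has fewer than }RL2^{u_j}\text{ points.} \tag{4}
$$

In particular, a maximal $r_J$-separated set $T'$ is finite. If $\rho(\theta,t)\le r_J$, then $I_\mu(\theta)\le r_J\sqrt m+I_\mu(t)$. So it suffices to treat $T'$, and we assume that $T$ is finite. Let $W_j$ be a maximal $r_j$-separated subset.

For $t\in T$, let $j(t)$ be the least $j$ with $V(t,4r_j)\le32\lambda$. It exists because $j=J$ qualifies. If $j(t)\ge1$, there is a tree of value at least $\lambda$ inside the node $(t,8r_{j(t)})$.

Scan these nodes in nondecreasing order of radius, keeping each node that is apart from all those already kept. Let $H$ be the set of centers of the kept nodes. Their trees form a forest, so $|H|<R$. By the scanning rule, $\rho(t,H)\le32r_{j(t)}$ whenever $j(t)\ge1$. If $j(t)=0$, then $\rho(t,W_0)\le r_0$.

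Writing $\delta_s$ for the unit mass at $s$, define

$$
\mu=\sum_{s\in H\cup W_0}\delta_s+\sum_{j=0}^J4^{-u_j}\sum_{s\in W_j}\mu_{s,r_j}.
$$

By (4), its mass is at most $R+2RL+RL\sum_j2^{-u_j}\le4LR$.

Fix $t$, let $j=j(t)$, and choose $s\in W_j$ within distance $r_j$ of $t$. The integrand of $I_\mu(t)$ is nonincreasing. It vanishes beyond $32r_j$, because the ball then contains a unit mass. Lemma 4 now gives

$$
I_\mu(t)\le32\int_0^{r_j}\Big(h(4^{u_j})+h\big(1/\mu_{s,r_j}(B(t,x))\big)\Big)dx\lesssim r_j\sqrt{u_j}+r_j+V(t,4r_j)\lesssim\lambda .\qquad∎
$$

### 4.2 The Hard Instances

Call $a\in\mathbb R^{2m}$ *admissible* if at least $m$ of its coordinates equal $1$. These coordinates will correspond to items that the coreset omits. A vector $\sigma\in\{\pm1\}^{2m}$ is *$u$-good* for $a$ if $\langle a,\sigma\rangle\ge\sqrt{um}/8$.

A *table* contains, for each $u\in\{1,\dots,m\}$, a list of $L2^u$ sign vectors. It *detects* $a$ if, for every $u$, its $u$-th list contains a vector that is $u$-good for $a$. In a *random table*, all signs are independent and uniform.

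**Lemma 6.** *The following hold if $L$ is a sufficiently large universal constant.*

*(a) A random table detects any fixed admissible vector with probability at least $0.9$.*

*(b) There are $m$ tables such that every admissible vector is detected by one of them.*

*Proof.* Fix $a$ and $u$. Split $m$ of the coordinates that equal $1$ into $k=\lceil u/8\rceil$ blocks, each of size at least $m/(2k)$. By the Paley–Zygmund inequality, a sum of $s$ random signs is at least $\sqrt s/2$ with probability at least $3/32>2^{-4}$. If this happens in every block, the blocks contribute at least $\sqrt{km/8}\ge\sqrt{um}/8$. The other coordinates independently contribute a nonnegative amount with probability at least $1/2$. So a random vector is $u$-good with probability greater than $p_u:=2^{-5-u/2}$.

Part (a) follows, since $\sum_u\exp(-L2^up_u)\le0.1$ for large $L$.

For (b), we use the $\varepsilon$-net theorem [BEHW89]. For a class of VC dimension $D$ and $p,\eta\le1/2$, it states that $Kp^{-1}(D\log\frac1p+\log\frac1\eta)$ independent samples hit all sets of probability greater than $p$, except with probability $\eta$. Halfspaces in $\mathbb R^{2m}$ have $D=2m+1$.

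Draw $m$ independent random tables. Fix $u$ and a collection of at least $m/(2u^2)$ of the tables. Their $u$-th lists together contain at least $mL2^u/(2u^2)$ independent vectors. With $p=p_u$ and $\eta=2^{-m-u-1}$, the theorem requires only $O(mu2^{u/2})$ vectors, so it applies when $L$ is large.

By a union bound, with probability at least $1/2$ its conclusion holds for all $u$ and all such collections. Then, for every admissible $a$ and every $u$, fewer than $m/(2u^2)$ tables lack a $u$-good vector in their $u$-th list. Since $\sum_u1/(2u^2)<1$, some table detects $a$. ∎

**Theorem 2.** *Let $T$ be any region, $n\ge4m$, $0\le z\le n/2$ and $\nu\ge0$. Among instances whose losses are $\alpha$-Lipschitz and take values in $[\nu,\nu+4\alpha\ell]$:*

*(i) there is one on which every weighted subset of at most $m$ items has $\mathrm{err}(C)\ge\Gamma(Km,Km)/K$;*

*(ii) for every $q$-probe construction that returns at most $m$ items, there is one on which $\mathrm{err}(C)\ge\Phi(Km,Kq)/K$ with probability at least $0.9$.*

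*Proof.* **The losses.** Take a forest, discard one tree, and let $\theta_0$ be the center of one of its top nodes. Give each remaining node $v$ a vector $\sigma_v\in\{\pm1\}^{2m}$, and put

$$
G(\theta)=\sum_v\sigma_v\phi_v(\theta),\qquad\phi_v(\theta)=\min\big\{r_v,\ (2r_v-\rho(\theta,c_v))_+\big\}.
$$

Each coordinate $G_i$ is $1$-Lipschitz. To see this, embed $T$ isometrically in a normed space and define $G$ there by the same formula. Any two nodes are apart or nested, so the closed shells $\{r_v\le\rho(\cdot,c_v)\le2r_v\}$ are pairwise disjoint. Each $\phi_v$ is $1$-Lipschitz and is locally constant off its shell. Hence $G_i$ is locally $1$-Lipschitz, and therefore $1$-Lipschitz along every segment.

We have $G(\theta_0)=0$, so $|G_i|\le2\ell$ on $T$. At the center of a leaf, $G$ equals the sum of $r_v\sigma_v$ over the path to that leaf.

Let $b=\lfloor(n-z)/(2m)\rfloor\ge n/(8m)$. The instance consists of:

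- for each $i\le2m$, $b$ items of *type* $i$, with loss $\nu+2\alpha\ell+\alpha G_i(\theta)$;
- $n-z-2mb$ items with constant loss $\nu$;
- $z$ items with constant loss $\nu+4\alpha\ell$.

The last group can always be taken as the outliers. Thus $f_z(\theta,X)-f_z(\theta_0,X)=\alpha b\sum_iG_i(\theta)$.

**Linearizing the coreset.** Let $|C|\le m$. Choose, by a fixed rule, weights $w'$ that attain $f_z(\theta_0,C)$, and let $w'_i$ be their total on type $i$. These weights are feasible at every $\theta$, so
$$f_z(\theta,C)-f_z(\theta_0,C)\le\alpha\sum_iw'_iG_i(\theta).$$
The vector with coordinates $a_i=1-w'_i/b$ is admissible. Subtracting the last inequality from the identity for $X$ shows that the errors at $\theta$ and $\theta_0$ sum to at least $\alpha b\langle a,G(\theta)\rangle$. Hence

$$
\mathrm{err}(C)\ge\frac1{16m}\sup_\theta\langle a,G(\theta)\rangle. \tag{5}
$$

Now assign a table to each tree, and label each of its fans of order $u$ by the $u$-th list of that table. Suppose the table of a tree of value at least $\lambda$ detects $a$. Descend that tree, choosing in each fan of order $u$ a node with a $u$-good label. At the center $\theta$ of the leaf reached, $\langle a,G(\theta)\rangle\ge\lambda\sqrt m/8$. Therefore

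$$
\mathrm{err}(C)\ge\lambda/(128\sqrt m). \tag{6}
$$

We now prove three lower bounds. Each is trivial if its right-hand side is zero.

**All coresets.** Lemma 5 gives an $(m+1,\lambda)$-forest with $\lambda\gtrsim\sqrt m\,\Gamma(m,8Lm)$. Use the tables of Lemma 6(b) on the $m$ retained trees. By (6), every $C$ has $\mathrm{err}(C)\gtrsim\Gamma(m,8Lm)$. This proves (i), and also (ii) for $q=\infty$.

**An unprobed tree.** Lemma 5 gives a $(q+2,\lambda)$-forest with $\lambda\gtrsim\sqrt m\,\Gamma(m,12Lq)$. Use independent random tables on the $q+1$ retained trees. Near any point, the losses depend on at most one table. Let a probe at that point reveal the whole of that table.

Condition on the algorithm's random choices and on the revealed tables. This fixes $C$ and $a$, while some table remains uniformly random. By Lemma 6(a) and (6), $\mathrm{err}(C)\gtrsim\Gamma(m,12Lq)$ with probability at least $0.9$. By averaging, the same holds for some fixed instance.

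**Unprobed points.** There is an $(e_{Kq}/2)$-separated set of $Kq+1$ points. Make them nodes of radius $r=e_{Kq}/8$, which are pairwise apart. Use one of them for $\theta_0$, and give the others independent random sign vectors. The definition of the instance and inequality (5) apply unchanged.

Let $u=\min\{m,\lfloor\log(2q)\rfloor\}$. If $K\ge2L+1$, at least $L2^u$ of the vectors are never revealed. By Lemma 6(a), one of these is $u$-good with probability at least $0.9$. Then (5) gives $\mathrm{err}(C)\gtrsim e_{Kq}\sqrt{u/m}$. We again fix an instance by averaging.

Finally, $\Gamma$ is monotone and $\log(2Kq)/(Km)\le\log(2q)/m$. So the largest of the three bounds is at least $\Phi(Km,Kq)/K$ for large $K$. ∎

## 5 Applications

We first translate the theorems into the relative guarantee of Definition 1. Fix $\nu>0$, and consider the instances with $f_z(\theta,X)\ge\nu(n-z)$ for all $\theta\in T$. The bounds of [WGD21] also depend on such a lower bound on the cost.

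Let $m_q^*$ be the least size with which some $q$-probe construction returns a $(\beta,\varepsilon)$-robust coreset, with probability at least $0.9$, on every such instance. Put
$$M_q(t)=\min\{m:\Phi(m,q)\le t\},$$
with $\min\emptyset=\infty$.

**Corollary 1.** *Let $\bar\varepsilon=\varepsilon+\beta z/n>0$. Then*
$$
\min\Big\{n,\ M_{Kq}\big(K\bar\varepsilon(\nu/\alpha+\ell)\big)\Big\}\ \lesssim\ m_q^*\ \lesssim\ \min\Big\{n,\ M_q\big(\bar\varepsilon\nu/(K\alpha)\big)\Big\}.
$$
*For $q=\infty$, the lower bound also applies to the mere existence of coresets.*

*Proof.* The trimmed mean $f_z(\theta,X)/(n-z)$ is nonincreasing in $z$. Hence, on $X$, we have $f_{(1-\beta)z}\ge(1+\beta z/n)f_z$ and $f_{(1+\beta)z}\le(1-\beta z/n)f_z$. A relative error of $\bar\varepsilon/2$ therefore suffices for Definition 1. This is guaranteed by $\mathrm{err}(C)\le\bar\varepsilon\nu/(4\alpha)$, and we apply Theorem 1 or return $X$ itself.

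Conversely, suppose all losses are at most $U=\nu+4\alpha\ell$. Then $|f_{(1\pm\beta)z}-f_z|\le\beta zU$ on $X$. So every $(\beta,\varepsilon)$-robust coreset has $\mathrm{err}(C)\le\bar\varepsilon U/\alpha$. If $m_q^*\le n/4$, we apply Theorem 2. ∎

When $\nu\gtrsim\alpha\ell$, the two sides differ only by constant factors in the size and in the arguments. In this regime the slack $\beta$ matters only through $\varepsilon+\beta z/n$. The normalization used in the abstract and in Section 1.1 is $\nu=\alpha\ell$.

**Corollary 2 (finite dimension).** *Let $T$ be a ball of radius $\ell$ in any $d$-dimensional normed space. Suppose $\nu\ge\alpha\ell$ and $\delta:=\bar\varepsilon\nu/(\alpha\ell)\le1/K$. Then*
$$
m_q^*\asymp\min\Big\{n,\ d\,\delta^{-2d/(d+2)}+(d+\log q)\,q^{-2/d}\,\delta^{-2}\Big\},
$$
*where the last term is zero for $q=\infty$. The upper bound holds for every $\nu>0$ and for balls in every parameter space of doubling dimension $d\ge1$.*

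For fixed $d$ and large $n$, reaching the optimal size $m$ within a constant factor therefore takes $\Theta(m(\log m)^{d/2})$ probes.

**Corollary 3 (one initial solution).** *For every $T$ and $\delta\le1/K$,*
$$M_1(K\delta\ell)\lesssim M_\infty(\delta\ell)+\delta^{-2}\log(1/\delta).$$
*The order of the additive term cannot be reduced, even with a constant number of probes.*

Thus the strategy of [WGD21], which looks only at $\tilde\theta$, can be made optimal up to constants whenever the optimal size exceeds $\delta^{-2}\log(1/\delta)$.

**Corollary 4 (covering radii do not determine the size).** *There are compact regions $T_1,T_2$ with $e_N(T_1)=e_N(T_2)$ for every $N$ such that, as $\delta\to0$,*
$$M_\infty(\delta)\asymp\delta^{-2}\ \text{ on }T_1,\qquad M_\infty(\delta)\asymp\delta^{-2}\log^2(1/\delta)\ \text{ on }T_2 .$$

The calculations for these three corollaries are in Appendix A.

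## 6 Conclusion

On every parameter space, the optimal size of a CnB coreset is governed by majorizing measures whose mass equals the size. Trimming up to half of the items does not change the optimal additive error.

Three questions remain. First, for relative error with $\nu\ll\alpha\ell$, Corollary 1 leaves a factor of order $\alpha\ell/\nu$ in the accuracy. Second, our bounds are worst-case over Lipschitz losses, and convex or smooth losses may need a different functional. Third, we count probes rather than running time. The lower bound in Theorem 2(i) applies to dynamically maintained coresets, but we do not determine their optimal update time.

## A Calculations for the Examples

**Lemma 7.** *For all integers $m,p\ge1$ and $1\le k\le m$,*
$$\sqrt m\,\Gamma(m,p)\ge\tfrac12\sqrt k\;e_{p2^k}, \tag{7}$$
$$\sqrt m\,\Gamma(m,2p)\lesssim\sum_{i=0}^me_{p2^i}/\sqrt{i+1}, \tag{8}$$
$$\Gamma(m,1)\le\Gamma(m,p)+2\ell\sqrt{(\log p)/m}. \tag{9}$$

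*Proof.* For $r<e_{p2^k}$, there is an $r$-separated set of more than $p2^k$ points. The balls of radius $r/2$ around them are disjoint, so one has mass at most $2^{-k}$. This gives (7).

For (8), and each $0\le i\le m$, put mass $4^{-i}$ on each of at most $p2^i$ centers that cover $T$ at radius $2e_{p2^i}$. The total mass is at most $2p$. If exactly $j$ of these radii exceed $r$, the integrand of $I_\mu$ at $r$ is at most $\sqrt{2j}\le\sum_{i<j}\sqrt{2/(i+1)}$. Integrating gives (8).

For (9), normalize $\mu$ to a probability measure. The integrand of $I_\mu$ increases by at most $h(p)$, and it now vanishes for $r\ge2\ell$. ∎

**Proof of Corollary 2.** Volume comparison gives $e_N\asymp\ell N^{-1/d}$. Doubling dimension $d$ gives $e_N\le4\ell N^{-1/d}$, which is all that the upper bounds use. Lemma 7, with $k=\min\{d,m\}$, yields
$$\Gamma(m,p)\asymp\ell\,p^{-1/d}\sqrt{\min\{1,d/m\}}.$$
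For $m\le d$, it follows that $\Phi(m,q)\asymp\ell$. For $m\ge d$,
$$
\Phi(m,q)\asymp\frac\ell{\sqrt m}\Big(\sqrt d\,m^{-1/d}+q^{-1/d}\sqrt{d+\log q}\Big).
$$
Here the truncation of $\log(2q)$ at $m$ has been dropped. This is allowed because $\log(2q)>m$ implies
$$q^{-1/d}\sqrt{\log(2q)}\lesssim\sqrt d\,2^{-m/(2d)}\lesssim\sqrt d\,m^{-1/d}.$$
Solving for $m$ and using $d^{d/(d+2)}\asymp d$ gives the stated expression for $M_q(\delta\ell)$. Changing $\delta$ or $q$ by a constant factor changes this expression by a constant factor. Corollary 1 completes the proof. ∎

**Proof of Corollary 3.** By (9),
$$\Phi(m,1)\le\Gamma(m,m)+3\ell\sqrt{\log(2m)/m}.$$
Take $m=\max\{M_\infty(\delta\ell),\lceil\delta^{-2}\log(1/\delta)\rceil\}$.

For sharpness, let $T$ consist of $N=\lceil1/\delta\rceil$ points at mutual distance $\ell$. The counting measure shows that $M_\infty(\delta\ell)\le N$. For constant $q$ and small $\delta$, (7) gives $\Phi(m,q)\gtrsim\ell\sqrt{\min\{1,(\log N)/m\}}$. Error $O(\delta\ell)$ then requires $m\gtrsim\delta^{-2}\log(1/\delta)$. ∎

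**Proof of Corollary 4.** We adapt the standard examples that separate covering numbers from majorizing measures. Work in the space of bounded sequences with the supremum norm, with $\tilde\theta=0$ and $\ell=1$. Let $a_i=(\lfloor\log i\rfloor+1)^{-1/2}$, and let $t_i$ be $a_i$ times the $i$-th unit vector. Put
$$T_1=\{0,t_1,t_2,\dots\},\qquad T_2=\prod_{k\ge1}\{0,k^{-1/2}\}.$$
Both spaces are compact and ultrametric, and both have $e_N=a_N$. In $T_1$, an optimal cover has centers $0,t_1,\dots,t_{N-1}$. In $T_2$, an optimal cover fixes the first $\lfloor\log N\rfloor$ coordinates.

On $T_1$, put mass $1$ at $0$ and mass $(2i)^{-2}$ at $t_i$ for $i\le2^m$. The total mass is at most $2$, and $I_\mu(0)=0$. Also $I_\mu(t_i)\le a_i\sqrt{\min\{m,2\log(2i)\}}\le2$ for every $i$. Together with (7) for $k=m$, this gives $\Gamma(m,m)\asymp m^{-1/2}$ for $m\ge2$.

On $T_2$, let $\mu$ have mass at most $m$. Choose the coordinates of $\theta$ one at a time, always entering the lighter half. Then $\mu(B(\theta,r))\le m2^{-k}$ for $r<k^{-1/2}$. For large $m$,
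$$I_\mu(\theta)\ge\sum_{2\log m\le k\le m}\big(k^{-1/2}-(k+1)^{-1/2}\big)\sqrt{k/2}\gtrsim\log m .$$
Inequality (8) with $p=1$ gives a matching upper bound, so $\Gamma(m,m)\asymp(\log m)/\sqrt m$. Inverting the two rates proves the corollary. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 2

We use the exponential inequality for a continuous martingale $Z$ that starts at $0$ and has quadratic variation $[Z]$:
$$\Pr\big[\sup|Z|\ge a,\ [Z]_\infty\le v\big]\le2\exp\big(-a^2/(2v)\big). \tag{10}$$

Start with $w\equiv1$. While the support has size $N>16Q$, perform the following round.

Let $Y$ consist of the $k=\lceil N/2\rceil$ lightest items of the support. Each has weight at most $2n/N$. Hence, for every function $g$, the vector $v_g=(w_xg(x))_{x\in Y}$ satisfies
$$\|v_g\|_2\le n\|g\|_\infty\sqrt{2/N}. \tag{11}$$
Consider the polytope in $\mathbb R^Y$ defined by $|\chi_x|\le1$ for $x\in Y$, and by $|\langle\chi,v_g\rangle|\le c_g\|v_g\|_2$ for those $g\in\mathcal G$ with $v_g\ne0$.

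Run the continuous-time version of the walk of [LM15] for time $2$. That is, $\chi$ starts at $0$ and moves as a standard Brownian motion in the affine subspace on which all currently tight constraints stay tight. The dimension drops whenever a new constraint becomes tight, so this happens at most $k$ times. The process is a bounded continuous martingale with a symmetric law. For every $v$, the quadratic variation of $\langle\chi,v\rangle$ is at most $2\|v\|_2^2$.

By (10), the constraint of $g$ ends up tight with probability at most $2\exp(-c_g^2/4)$. Let $D$ be the final dimension, and let $F$ be the final number of coordinates equal to $\pm1$. Since $\mathbb E\|\chi\|_2^2$ is the expected time integral of the dimension,
$$k\ge\mathbb E\|\chi\|_2^2\ge2\,\mathbb ED\ge2(k-\mathbb EF-2Q).$$
Thus $\mathbb EF\ge k/2-2Q\ge N/8$.

End the round by replacing $w_x$ with $w_x(1+\chi_x)$ for $x\in Y$. The weights stay nonnegative, and the constraint for the constant function keeps their total equal to $n$. By symmetry, at least $N/16$ weights vanish in expectation.

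By Markov's inequality, a round reduces the support to at most $31N/32$ with conditional probability at least $1/31$. So for each $i\ge0$, the expected number of rounds with
$$16Q(32/31)^i<N\le16Q(32/31)^{i+1}$$
is at most $31$. The procedure therefore terminates almost surely, and $S=\sum_{\text{rounds}}N^{-1/2}$ satisfies $\mathbb ES\le K_0Q^{-1/2}$ for a universal $K_0$. Let $\mathcal E=\{S\le20K_0Q^{-1/2}\}$, which has probability at least $0.95$.

For $g\in\mathcal G$, the constraints and (11) give $|\Delta g|\le\sqrt2\,c_g\|g\|_\infty S$. This proves (a). For an arbitrary fixed $g$, concatenating the rounds expresses $\Delta g$ as the final value of a continuous martingale. Its quadratic variation is at most
$$\sum_{\text{rounds}}4\|g\|_\infty^2/N\le4\|g\|_\infty^2S^2 .$$
Now (10) proves (b). ∎

### B.2 Proof of Lemma 3

Take $\mu$ of mass at most $p$ with $\sup I_\mu\le2\sqrt m\,\Gamma(m,p)$. Its mass is at least $1$, because the integrals are finite. Let $x_j(\theta)$ be the least $r\ge0$ with $\mu(B(\theta,r))\ge2^{-16^j}$. For $r<x_j(\theta)$, the integrand of $I_\mu(\theta)$ is at least $4^j$. Therefore
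$$\sum_j4^jx_j(\theta)=\int_0^\infty\sum_{j:\,r<x_j(\theta)}4^j\,dr\le\tfrac43I_\mu(\theta).$$

Scan the support of $\mu$ in nondecreasing order of $x_j$. Put $s$ in $S_j$ if $B(s,x_j(s))$ is disjoint from the balls of the points already chosen. Disjointness gives $|S_j|\le p\,2^{16^j}$. Every support point $s$ has $\rho(s,S_j)\le2x_j(s)$.

Any $\theta$ has a support point $s$ within distance $x_j(\theta)$, and this point satisfies $x_j(s)\le2x_j(\theta)$. Hence $\rho(\theta,S_j)\le5x_j(\theta)$, and the lemma follows. ∎

### B.3 Proof of Lemma 4

Put $r_j=4^{-j}r$ for $j\ge-1$. We build nested partitions of $B(s,r)$, in which each cell of level $j$ lies within distance $r_j$ of its center. Level $0$ is the ball itself.

To split a cell of level $j$, choose centers $t_1,t_2,\dots$ in turn. The point $t_i$ maximizes $V(\cdot,r_{j+2})$ over the uncovered part of the cell. The subcell with label $i$ consists of the uncovered points of the cell within distance $r_{j+1}$ of $t_i$.

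Fix $t\in B(s,r)$, and let $i_j$ be the label it receives when its cell of level $j$ is split. We claim that
$$r_{j+2}\Big(h(i_j)-\sqrt{\log(2L)}\Big)\le V(t,r_{j-1})-V(t,r_{j+2}). \tag{12}$$
If $i_j<2L$, the left side is at most zero and the claim holds. Otherwise let $u=\min\{m,\lfloor\log(i_j/L)\rfloor\}$, so that $h(i_j)\le\sqrt u+\sqrt{\log(2L)}$.

The nodes $(t_i,r_{j+2})$ with $i\le L2^u$ are pairwise apart, because their centers are $r_{j+1}$-separated. They lie inside $(t,r_{j-1})$, because $2r_j+2r_{j+2}<r_{j-1}$. Since $t$ was uncovered when each of these centers was chosen, $V(t_i,r_{j+2})\ge V(t,r_{j+2})$. Attaching nearly optimal trees inside the nodes of this fan gives
$$V(t,r_{j-1})\ge r_{j+2}\sqrt u+V(t,r_{j+2}),$$
which proves (12).

Summed over $j\ge0$, the right side of (12) telescopes to at most $3V(t,4r)$. Hence
$$\sum_{j\ge0}r_jh(i_j)\lesssim r+V(t,4r).$$

Give the center of each cell with label sequence $(i_0,\dots,i_j)$ the mass $\prod_{a\le j}(2i_a)^{-2}$, and let $\mu_{s,r}$ be the sum of these masses. Since $\sum_i(2i)^{-2}<1/2$, the total mass is at most $1$. For $x\in[r_{j+1},r_j]$, the ball $B(t,x)$ contains the center of the cell of level $j+1$ that contains $t$. Therefore
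$$
\int_0^rh\big(1/\mu_{s,r}(B(t,x))\big)\,dx\le\sum_{j\ge0}r_j\sum_{a\le j}\big(2+2h(i_a)\big)\lesssim r+V(t,4r).\qquad∎
$$
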